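# The price of local oracle assumptions in Euclidean stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Euclidean stochastic convex optimization when the subgradient oracle is unbiased, with bounded $p$-th moment ($2\le p\le\infty$), only within distance $(1+\gamma)R$ of a solution. Here $R$ bounds the initial distance and $\gamma$ is small. In high dimension and at fixed confidence, we determine the oracle complexity up to factors logarithmic in $1/\gamma$. For methods that stay in this ball, we determine it up to an absolute constant. For $p>2$, leaving the ball can reduce the complexity polynomially.

**Keywords:** mirror descent, randomization, unbounded feasible sets, large deviations, lower complexity bounds.

## 1. Introduction

In their work on huge-scale problems, Anikin, Gasnikov and Gornov [1] observed that the large deviation estimate for randomized mirror descent (MD) [2] does not need global assumptions. The conditions on the stochastic subgradient need only hold on a ball around the solution, with radius of order $R\sqrt{\ln(N/\sigma)}$. Here $R$ is the initial distance, $N$ the number of steps and $\sigma$ the failure probability. This matters for their two unbounded examples, the whole space and the orthant, both with the Euclidean prox-structure.

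Later analyses use a constant multiple of $R$ [3–5]. For instance, Theorem 3.1 of [4] uses the radius $3R$ for smooth convex problems. These arguments show that the trajectory is unlikely to leave the ball. We call methods with this property *confined*. The known lower bound of order $\varepsilon^{-2}\ln(1/\sigma)$ for relative accuracy $\varepsilon$ [6, Proposition 1b] does not involve the radius.

We ask how far the observation of [1] can be taken. Let the radius be $(1+\gamma)R$, let the $p$-th moment be bounded inside the ball, and put
$$\Phi=\frac{\ln(1/\gamma)}{\varepsilon^2}+\left(\frac1{\varepsilon\sqrt\gamma}\right)^{q},\qquad q=\frac p{p-1}\in[1,2].$$
For $\varepsilon,\gamma\le1/100$ and $\sigma\le1/10$ we prove the following.

- The complexity of confined methods is $\Theta\big(\gamma^{-1}\varepsilon^{-2}\ln(1/\sigma)\big)$, for every $p\ge2$ and every dimension $n\ge2$.
- In sufficiently high dimension, every method needs $\Omega\big(\Phi\ln(1/\sigma)\big)$ calls.
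- In every dimension, $O\big(\Phi\ln(1/\gamma)\ln(\ln(1/\gamma)/\sigma)\big)$ calls suffice.

Thus, for $\gamma=\varepsilon^a$ with $a>0$, the dimension-free order $\varepsilon^{-2}$ survives up to logarithms exactly when $a\le2-4/p$. The two noise conditions of [1], namely $p=2$ and $p=\infty$, behave very differently. For $p=2$ in high dimension, confined methods are optimal. For $p=\infty$ and $\gamma=\varepsilon^2$ they need order $\varepsilon^{-4}$ calls, while $\varepsilon^{-2}$ calls suffice up to logarithms.

The paper is organized as follows. Section 2 fixes the model and gives an optimal confined method. Section 3 constructs the faster method, which may leave the ball without knowing when it does so. Section 4 contains the examples that prove the lower bounds.

## 2. Mirror descent that stays in the ball

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $Q$ be a closed convex set containing the starting point $0$. We study the problem
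$$f(x)\to\min_{x\in Q}.\qquad(1)$$
It has a solution $x_*$ with $\|x_*\|\le R$, and all norms are Euclidean. A query $x\in Q$ returns $g(x,\xi)$ with a fresh independent $\xi$. Call $x$ *trusted* if $\|x-x_*\|\le(1+\gamma)R$. At trusted points we assume:

1. $E\,g(x,\xi)\in\partial f(x)$;
2. $\big(E\|g(x,\xi)\|^p\big)^{1/p}\le M$, which for $p=\infty$ means an almost sure bound.

Elsewhere the distribution of the answer is arbitrary. A method knows $Q,M,R,p,\gamma$, may be randomized, and makes at most $N$ queries. It *solves* (1) if, on every such instance, its output $\bar x\in Q$ satisfies $f(\bar x)-f(x_*)\le\varepsilon MR$ with probability at least $1-\sigma$. It is *confined* if, with probability at least $1-\sigma$, this inequality holds and all queries are trusted.

By scaling, take $M=R=1$. Throughout, $0<\varepsilon,\gamma\le1/100$ and $0<\sigma\le1/10$. The letters $c,C$ denote positive absolute constants, and $\Pi_X$ is the projection onto $X$. Put
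$$\varphi(x)=f(x)-f(x_*),\qquad U(x)=\tfrac12\|x_*\|^2-\tfrac12\|x-x_*\|^2=\langle x,x_*\rangle-\tfrac12\|x\|^2 .$$
A point of $Q$ with $U(x)\ge-\gamma$ is trusted. Projection onto $Q$ does not decrease $U$, and
$$U((1-\beta)x)=(1-\beta)U(x)+\tfrac12\beta(1-\beta)\|x\|^2.\qquad(2)$$

We first record an estimate for MD with truncated answers. Truncation is a standard device, see [7, 3].

**Lemma 1.** Let $X\subseteq Q$ be closed and convex, and let $x^0,u\in X$ with $u$ trusted. Let $L\ge1$ and $\nu=\eta\sqrt{TL}\le1$. Run $T$ steps $x^{k+1}=\Pi_X(x^k-\eta\tilde g^k)$, where $\tilde g^k$ is the answer at $x^k$ if its norm is at most $\sqrt{T/L}$, and zero otherwise. Let $\theta$ be the first index of an untrusted iterate, or $T$ if there is none. With probability at least $1-e^{-L}$, for all $k\le\theta$,
$$\tfrac12\|x^k-u\|^2+\eta\sum_{l<k}\big(f(x^l)-f(u)\big)\le\tfrac12\|x^0-u\|^2+12\nu .$$

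*Proof.* At step $l<\theta$, the increment of $\frac12\|x^l-u\|^2$ is at most
$$Y_l=\eta\langle\tilde g^l,u-x^l\rangle+\tfrac12\eta^2\|\tilde g^l\|^2.$$
Since $\|u-x^l\|\le3$, we have $|Y_l|\le4\eta\|\tilde g^l\|\le4\nu/L$. Truncation changes the mean by at most $\sqrt{L/T}$. Writing $E_l$ for conditional expectation, we get
$$E_lY_l\le-\eta\big(f(x^l)-f(u)\big)+4\nu/T,\qquad E_lY_l^2\le16\eta^2 .$$
Take $\kappa=L/(4\nu)$. As $e^s\le1+s+s^2$ for $|s|\le1$, the process $\exp\big(\kappa\sum_{l<k}(Y_l-E_lY_l)-Lk/T\big)$, stopped at $\theta$, is a supermartingale. By the maximal inequality, with probability at least $1-e^{-L}$ all these centered sums are at most $2L/\kappa=8\nu$. $\square$

**Theorem 1.** There is a confined method that solves (1) with
$$N\le C\gamma^{-1}\varepsilon^{-2}\ln(1/\sigma).$$

*Proof.* Put $\alpha=\varepsilon/7$ and $a_0=0$. At stage $j=0,1,\dots$, run the method of Lemma 1 on $Q$ from $a_j$, with
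$$r=2^j\sqrt\gamma,\qquad L=\ln(2^{j+1}/\sigma),\qquad T=\lceil144L/(\alpha r)^2\rceil,\qquad \eta T=r/\alpha .$$
If $\|x^T\|\le6r$ or $r\ge1/2$, output the average $\bar x$ of $x^0,\dots,x^{T-1}$. Otherwise set $a_{j+1}=x^T/2$.

Here $12\nu\le r^2\le1$. With probability at least $1-\sigma$, the conclusion of Lemma 1 with $u=x_*$ holds at all stages. We show by induction that $U(a_j)\ge r^2-\gamma$, which is true for $j=0$.

The lemma gives $U(x^k)\ge-\gamma$ for $k\le\theta$. Hence all iterates are trusted, and
$$(r/\alpha)\varphi(\bar x)\le U(x^T)+\gamma\le\|x^T\|+r.$$
Trusted points have norm at most $3$, so either stopping condition gives $\varphi(\bar x)\le7\alpha$. If the method continues, (2) gives $U(a_{j+1})\ge-\gamma+\|x^T\|^2/8\ge(2r)^2-\gamma$. Summing $T$ over the stages proves the bound. $\square$

## 3. Mirror descent with random restarts that may leave the ball

**Theorem 2.** There is a method that solves (1) with
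$$N\le C\,\Phi\,\ln\frac1\gamma\,\ln\frac{\ln(1/\gamma)}\sigma .$$

The main obstacle is the component of the noise along $x_*$, which can push a run out of the ball. If this component is large, however, the answers are correlated with $x_*$. A random combination of them then improves the starting point with constant probability.

We cannot recognize the successful runs, so we continue only while nearly all runs agree. Disagreement will certify that the required accuracy is already within reach. Sampling with a covariance learned from earlier steps is familiar from evolution strategies [8], where it serves a different purpose.

**The method.** The constants below are very large, and we make no attempt to reduce them. Put
$$B=600,\quad K=10^6,\quad\delta=K^{-2},\quad\alpha=\varepsilon/(4K^6),$$
$$I=3+\lceil2\log_K(1/\gamma)\rceil,\quad J=20I,\quad m=\lceil400\ln(4IJ/\sigma)\rceil .$$
Let $\gamma_0=0$, and for $i\ge1$ let
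$$r_i=K^{i-I-1},\quad\tau_i=r_i/\alpha,\quad\gamma_i=\min\{\gamma,\gamma^{3/4}r_i^{1/2}\},\quad\Delta_i=r_i^2+\gamma_i-\gamma_{i-1},$$
$$T_i=\left\lceil(\delta\alpha)^{-2}+\big(\tau_i/(\delta\Delta_i)\big)^q\right\rceil,\qquad\eta_i=\tau_i/T_i .$$
Then $r_1\le\gamma^2K^{-3}$, $r_I=1/K$, and
$$\eta_i^2T_i\le\delta^2r_i^2,\qquad\eta_iT_i^{1/p}\le\delta\Delta_i.\qquad(3)$$

Stage $i\le I$ receives a point $a_{i-1}$ and a positive semidefinite matrix $\Sigma_{i-1}$ of trace at most $1$. Initially $a_0=0$ and $\Sigma_0=0$. Within a stage we omit the index of $r_i,\eta_i,T_i$.

A *trial* with matrix $\Sigma$ draws $v\sim\mathcal N(0,\Sigma)$ and makes $T$ steps:
$$x^0=\Pi_Q\Big(a_{i-1}-50r\frac{a_{i-1}}{\|a_{i-1}\|}+rv\Big),\qquad x^{k+1}=\Pi_Q(x^k-\eta g^k).$$
Here $g^k$ is the answer at $x^k$, and $0/\|0\|=0$. The trial returns its endpoint $x^T$ and the matrix
$$G=\frac1{100T}\sum_k g^k(g^k)^{\top}.$$
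The sum is over the longest initial segment of answers with $\sum\|g^k\|^2\le100T$. Thus $\operatorname{tr}G\le1$.

A stage consists of $J$ *rounds*, each of $m$ independent trials with a common matrix. The first round uses $\Sigma_{i-1}$.

1. After the first round, choose as $a_i$ an endpoint that has at least $90\%$ of that round's endpoints within distance $2Br$. If there is none, reject the stage.
2. After each round, reject the stage unless at least $90\%$ of its endpoints are within $4Br$ of $a_i$.
3. For those endpoints put $h=(x^T-a_i)/(4Br)$, and for the others put $h=0$. The next matrix is
$$\Sigma'=\tfrac13\big(\Sigma_{i-1}+\overline G+\overline{hh^{\top}}\big),\qquad(4)$$
where the bars denote averages over the round.

If all rounds pass, the stage is accepted, and $\Sigma_i$ is the last matrix (4). We stop at a rejection, at $i=I$, or when $\|a_i\|<100r_{i+1}$.

Let $j$ be the last accepted stage. If there is none, output $0$. Otherwise put $\hat D_k=\|a_k-a_{k-1}\|^2/\tau_k$. Let $i_0\le j$ be the largest index with $\sum_{k=i_0}^j\hat D_k\ge K^5\alpha$, or $i_0=1$ if there is no such index. Set
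$$l=\min\{i_0+1,j\},\qquad X=\{x\in Q:\|x-a_l\|\le r_{l+1}\}.$$
Run the method of Lemma 1 on $X$ from $a_l$, with $L=\ln(2/\sigma)$, $T=\lceil L/\alpha^2\rceil$ and $\eta T=1/\alpha$. Output the average of its query points.

**A reference trajectory.** For the analysis only, consider the exact proximal point method
$$z^{k+1}=\arg\min_{x\in Q}\Big\{f(x)+\frac{\|x-z^k\|^2}{2\eta}\Big\}.$$
It starts at $Z_0=0$ and makes $T_i$ steps of size $\eta_i$ in stage $i$, ending that stage at $Z_i$. Put
$$\varphi_i=\varphi(Z_i),\qquad D_i=\|Z_i-Z_{i-1}\|^2/\tau_i.$$
The next lemma uses standard properties of this method, cf. [9].

**Lemma 2.** The function $U$ is nondecreasing along the reference trajectory. In stage $i+1$ we have $\|z^k\|\le(1+K)\|Z_i\|$ for $i\ge1$. Moreover, for $i\ge1$,
$$\tau_i\varphi_i\le\min\{U(Z_i),\|Z_i\|\},\qquad D_i\le\varphi_{i-1}-\varphi_i,\qquad\varphi_i-\varphi_{i+1}\le KD_i.\qquad(5)$$

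*Proof.* The vector $d^{k+1}=(z^k-z^{k+1})/\eta$ is a subgradient of $f$ relative to $Q$ at $z^{k+1}$. Monotonicity gives $\|d^{k+1}\|\le\|d^k\|$, also when the step size changes. The subgradient inequalities give
$$\eta\|d^{k+1}\|^2\le f(z^k)-f(z^{k+1})\le\eta\|d^k\|^2,\qquad(6)$$
where the upper bound applies after the very first step. For $u\in Q$ they also give
$$\|z^{k+1}-u\|^2\le\|z^k-u\|^2-\eta^2\|d^{k+1}\|^2-2\eta\big(f(z^{k+1})-f(u)\big).\qquad(7)$$
Taking $u=x_*$ shows that $U$ is nondecreasing and that $\tau_i\varphi_i\le U(Z_i)\le\|Z_i\|$.

Let $\omega$ be the last value of $\|d^k\|$ in stage $i$. Take $u=Z_i$ and sum (7) from any earlier point $z$ to $Z_i$. If the intervening step sizes are $s_1,s_2,\dots$, then (6) gives
$$\|z-Z_i\|^2\ge\omega^2\sum_k\Big(s_k^2+2s_k\sum_{k'>k}s_{k'}\Big)=\omega^2\Big(\sum_ks_k\Big)^2 .$$
Thus $\tau_i\omega\le\min\{\|Z_i\|,\|Z_i-Z_{i-1}\|\}$. In the next stage the trajectory moves by at most $K\tau_i\omega$, and $f$ decreases by at most $K\tau_i\omega^2\le KD_i$. The remaining inequality in (5) follows from (6) and Cauchy–Schwarz. $\square$

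**One trial.** Write $\lambda(\Sigma)=\langle x_*,\Sigma x_*\rangle^{1/2}$. We shall prove that, with high probability, all accepted stages satisfy
$$\|a_i-Z_i\|\le r_{i+1},\qquad U(a_i)\ge-\gamma_i-\frac{r_{i+1}}{20}\big(\lambda(\Sigma_i)+\|a_i\|\big).\qquad(8)$$
This is true for $i=0$.

For a trial of stage $i$ with matrix $\Sigma$, put $\lambda=\lambda(\Sigma)$ and $A=\|a_{i-1}\|$. Call the trial *good* if $U(x^k)\ge-\gamma_i$ for all $k\le T$ and $\|x^T-Z_i\|\le Br$. Call it *informative* if $\lambda(G)\ge10(\lambda+A)$.

**Lemma 3.** Suppose that (8) holds for $i-1$ and that stage $i$ is executed. Conditionally on the earlier rounds:

(a) if $U(Z_{i-1})+\gamma_i\ge2Br$, a trial is good with probability at least $0.99$;

(b) if $i\ge2$, a trial is good or informative with probability at least $0.36$.

*Proof.* Number the reference points of this stage $z^0,\dots,z^T$. Let $\theta$ be the first $k$ with $U(x^k)<-\gamma_i$, or $T$ if there is none. For $k<\theta$, the oracle conditions and (7) with $u=x^k$ give
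$$E_k\|x^{k+1}-z^{k+1}\|^2\le\|x^k-z^{k+1}\|^2-2\eta\big(f(x^k)-f(z^{k+1})\big)+\eta^2\le\|x^k-z^k\|^2+\eta^2 .$$
So $\|x^k-z^k\|^2+(T-k)\eta^2$, stopped at $\theta$, is a nonnegative supermartingale. Its initial mean is at most $(51^2+2)r^2$. Hence, with probability at least $0.99$,
$$\|x^k-z^k\|\le Br\quad\text{for all }k\le\theta.\qquad(9)$$
Since $\|z^k-x_*\|\le1$ and $Br\le1$, this implies $U(x^\theta)\ge U(Z_{i-1})-2Br$. Part (a) follows.

For (b), the stopping rule gives $A\ge100r$, and (4) gives $\lambda(\Sigma_{i-1})\le\sqrt3\lambda$. With probability at least $0.4-0.01$, we have both $\langle v,x_*\rangle\ge\lambda/4$ and $\|v\|\le10$. On this event, (8) and (2) with $\beta=50r/A\le1/2$ yield
$$U(x^0)\ge-\gamma_{i-1}-\frac r{20}(\sqrt3\lambda+A)+\frac{25}2rA+\frac{r\lambda}4-10rA-50r^2 .$$
Consequently
$$U(x^0)+\gamma_i\ge W:=\Delta_i+\frac r8(\lambda+A).\qquad(10)$$

Put $\zeta_k=\eta\langle g^k,x^k-x_*\rangle$. For $k<\theta$ we have $E_k\zeta_k\ge0$ and
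$$U(x^{k+1})\ge U(x^k)+\zeta_k-\tfrac12\eta^2\|g^k\|^2.\qquad(11)$$
We bound the sum of the $\zeta_k$ through their observed squares, in the manner of [10]. For all real $s$,
$$e^{-s-s^2}\le1-s+s\,\mathbf 1\{s>1/2\}.$$
For $s=20\zeta_k/W$, (3) gives $|s|\le40\delta T^{-1/p}\|g^k\|$. The last term therefore vanishes if $p=\infty$. Otherwise it is at most $|2s|^p$, whose conditional mean is at most $(80\delta)^p/T\le0.1/T$. In both cases $E_ke^{-s-s^2}\le e^{0.1/T}$. By the maximal inequality, with probability at least $1-e^{-4.9}>0.99$,
$$\sum_{k'<k}\zeta_{k'}\ge-\frac W4-\frac{20}W\sum_{k'<k}\zeta_{k'}^2\quad\text{for all }k\le\theta.\qquad(12)$$

By Markov's inequality, $\sum_{k<\theta}\|g^k\|^2\le100T$ with probability at least $0.99$. In that case all these answers enter $G$.

The events listed so far, including (9), hold together with probability at least $0.36$. Suppose that they hold and that the trial is not informative. Lemma 2 and (9) give $\|x^k\|\le(1+K)(A+r)+Br\le2KA$. Hence
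$$\sum_{k<\theta}\zeta_k^2\le200\eta^2T\big(\lambda(G)^2+4K^2A^2\big)\le1000K^2\delta^2r^2(\lambda+A)^2\le\frac{W^2}{80}.$$
Also $\frac12\eta^2\sum_{k<\theta}\|g^k\|^2\le50\delta^2r^2\le W/4$. Now (10)–(12) give $U(x^\theta)+\gamma_i\ge W/4>0$. Therefore $\theta=T$ and the trial is good. $\square$

*Proof of Theorem 2.* Apply Hoeffding's inequality with deviation $0.04$ to each round, conditionally on the past. With probability at least $1-\sigma/2$, the following holds in all rounds. Whenever Lemma 3(a) applies, at least $95\%$ of the trials are good. Whenever Lemma 3(b) applies, at least $32\%$ are good or informative. We work on this event.

*Step 1: accepted stages satisfy (8).* We use induction on $i$. Call a round *sound* if at least $20\%$ of its trials are good. Since $\gamma_1\ge2Br_1$, all rounds of stage 1 are sound.

For $i\ge2$, an unsound round has at least $12\%$ informative trials. By (4), such a round gives
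$$\lambda(\Sigma')\ge2(\lambda+A).\qquad(13)$$
We always have $\lambda\le1$, whereas $2^JA>1$. So an accepted stage contains a sound round. Take the last one, and let $\Sigma'$ be the matrix it produces. By (13), $\lambda(\Sigma_i)\ge\lambda(\Sigma')$.

At least $10\%$ of the trials in this round are good and end within $4Br$ of $a_i$. Thus $\|a_i-Z_i\|\le5Br$. By (4), one of these trials has $\langle h,x_*\rangle^2\le30\lambda(\Sigma')^2$. For its endpoint $x$,
$$U(a_i)\ge U(x)-\langle x-a_i,x_*-a_i\rangle\ge-\gamma_i-22Br\big(\lambda(\Sigma_i)+\|a_i\|\big).$$
As $K\ge440B$, this proves (8).

*Step 2: $\varphi_j\le2BK\alpha$.* A stage satisfying the hypothesis of Lemma 3(a) is accepted. Indeed, any good endpoint of the first round qualifies as $a_i$. Any qualifying endpoint is within $3Br$ of $Z_i$, and hence within $4Br$ of every good endpoint. In particular, $j\ge1$.

There are three ways to stop:

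- If stage $j+1$ is rejected, then $U(Z_j)<2BKr_j$.
- If $\|a_j\|<100r_{j+1}$, then $\|Z_j\|\le101Kr_j$.
- If $j=I$, then $\|Z_j\|\le2=2Kr_j$.

In each case (5) gives the claim.

*Step 3: the final run.* By (8),
$$\sum_{k\le j}\Big(\sqrt{\hat D_k}-\sqrt{D_k}\Big)^2\le\sum_{k\le j}\frac{4r_{k+1}^2}{\tau_k}\le8K\alpha .$$
Over any range of indices, each of $\sum D_k$ and $\sum\hat D_k$ is therefore at most twice the other plus $16K\alpha$. The choice of $i_0$ and (5) give
$$\varphi_l\le\varphi_j+K\sum_{k=l}^{j-1}D_k\le3K^6\alpha .$$

Next we check that all of $X$ is trusted. It contains $Z_l$ and has diameter at most $2r_{l+1}$, while $\|Z_l-x_*\|\le1-U(Z_l)$. So it suffices to show $2r_{l+1}\le U(Z_l)+\gamma$.

For $i_0=1$ this follows from $2r_3\le\gamma$. For $i_0\ge2$ we have $\varphi_{i_0-1}\ge\sum_{k=i_0}^jD_k\ge K^4\alpha$, and hence
$$U(Z_l)\ge\tau_{i_0-1}\varphi_{i_0-1}\ge K^4r_{i_0-1}\ge2r_{l+1}.$$
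Lemma 1 with $u=Z_l$ now gives $\varphi(\bar x)\le\varphi_l+13\alpha\le\varepsilon$, except with probability $\sigma/2$.

*Step 4: the number of calls.* If $r_i\le\sqrt\gamma$, then $\Delta_i\ge\frac12\gamma^{3/4}r_i^{1/2}$. For the other stages use $\Delta_i\ge r_i^2$. Two geometric sums give $\sum_ir_i/\Delta_i\le C\gamma^{-1/2}$, so $\sum_iT_i\le C\Phi$. The stages use at most $Jm\sum_iT_i$ calls, and the final run uses at most $C\varepsilon^{-2}\ln(1/\sigma)$. $\square$

## 4. Examples of hard problems

**Theorem 3.** Let $Q=\mathbb R^n$.

(a) If $n\ge C\gamma^{-1}\ln\frac1{\varepsilon\gamma\sigma}$, every method that solves (1) has $N\ge c\,\Phi\ln(1/\sigma)$.

(b) If $n\ge2$, every confined method has $N\ge c\,\gamma^{-1}\varepsilon^{-2}\ln(1/\sigma)$.

Both statements hold even for globally $1$-Lipschitz functions with $\|x_*\|=1$.

Examples 1 and 2 give the two terms in (a), and Example 3 gives (b). We use the usual change of measure argument, see, e.g., [11]. For two laws of a transcript and any event $\mathcal A$,
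$$\mathrm{KL}(P\,\|\,P')\ge P(\mathcal A)\ln\frac1{P'(\mathcal A)}-\ln2.\qquad(14)$$
The left side is the expected sum, under $P$, of the divergences of the individual answers.

Write $x=(t,u)\in\mathbb R\times\mathbb R^{n-1}$ and $\mu=10\varepsilon$. The base problem is always
$$f_0(x)=\mu|t-1|,\qquad x_*=(1,0).$$
Its $\varepsilon$-solutions have $t\ge0.9$. For a unit vector $V\in\mathbb R^{n-1}$, put $y_s=(s,\sqrt{1-s^2}\,V)$.

In Examples 1 and 2, $V$ has independent uniform coordinates $\pm(n-1)^{-1/2}$. Call a point *blind* if $|\langle V,u\rangle|\le\sqrt\gamma\|u\|$. By Hoeffding's inequality, a point independent of $V$ fails to be blind with probability at most $2e^{-(n-1)\gamma/2}$.

We may assume $N\le\Phi\ln(1/\sigma)$. The bound on $n$ then shows that, against any oracle independent of $V$, all queries and the output are blind with probability at least $1-\sigma$. A blind point satisfies
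$$\|x-y_s\|^2\ge(t-s)^2+(\|u\|-\sqrt\gamma)^2+1-s^2-\gamma.\qquad(15)$$
If it is also trusted for the solution $y_s$, then
$$(t-s)^2+(\|u\|-\sqrt\gamma)^2\le s^2+4\gamma.\qquad(16)$$

**Example 1 (a change of slope at an unknown scale).** Let $s$ range over the numbers $5^j\sqrt\gamma\le1/5$, $j=0,1,\dots$. There are at least $c\ln(1/\gamma)$ of them, and the intervals $[s,4s]$ are disjoint.

All answers in this example are $(\pm1,0)$. For the base oracle, with transcript law $P_0$, the sign has mean $-\mu$ when $t<1$ and mean $\mu$ otherwise. The auxiliary oracle, with law $P_s$, differs from it only in having mean $\mu$ for $t\in[s,4s]$.

Consider $f_s(x)=\mu|t-s|$ with solution $y_s$. At trusted points, let the sign have mean $-\mu$ for $t<s$ and mean $\mu$ otherwise. Elsewhere use the auxiliary oracle. By (16), blind trusted points have $t\le4s$. This admissible oracle therefore agrees with the auxiliary one at every blind point.

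Let $\mathcal A$ be the event that the output has $t\ge0.9$, which is a failure for $f_s$. Coupling the two oracles and averaging over $V$ gives $P_s(\mathcal A)\le2\sigma$, whereas $P_0(\mathcal A)\ge0.9$.

Let $N_s$ count the queries with $t\in[s,4s]$. Each contributes divergence $\mu\ln\frac{1+\mu}{1-\mu}\le4\mu^2$, so (14) gives $4\mu^2E_0N_s\ge c\ln(1/\sigma)$. Summing over $s$ yields
$$N\ge c\,\varepsilon^{-2}\ln(1/\gamma)\ln(1/\sigma).\qquad\square$$

**Example 2 (a rarely observed tilt).** We use the classical device of an oracle that is informative only rarely [2]. Put $w=4\sqrt\gamma$ and
$$f_V(x)=\max\big\{0,\ \mu(w-t-w\langle V,u\rangle),\ \|x-y_0\|-1-\gamma\big\}.\qquad(17)$$
The point $y_0=(0,V)$ is a solution, with value $0$.

Let the base oracle return exact subgradients of $f_0$. The oracle for $f_V$ copies it at untrusted points, and returns $0$ at trusted points where $f_V=0$. At the remaining points it returns
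$$\Big(-\mu,\,-\frac{\mu w}{\pi}\,\chi V\Big),\qquad\chi\sim\mathrm{Bernoulli}(\pi),\quad\pi=(2\mu w)^q\le0.08 .$$
This answer is unbiased, and its $L_p$ norm is at most $\mu+\mu w\pi^{-1/q}=\mu+1/2\le1$.

By (16), a blind trusted point has $|t|\le2\sqrt\gamma$ and $|\langle V,u\rangle|\le3\gamma$. The middle term in (17) is positive there. So the two oracles agree at every blind query with $\chi=0$.

Draw the $N$ coins in advance, independently of $V$ and of the method. With probability at least $(1-2\sigma)(1-\pi)^N$, all coins vanish, all queries and the output of the base run are blind, and that output has $t\ge0.9$. The run on $f_V$ is then identical. By (15), its error is at least $\sqrt{1.8}-1.01>\varepsilon$. Hence $\sigma\ge0.8(1-\pi)^N$, and
$$N\ge c\,(\varepsilon\sqrt\gamma)^{-q}\ln(1/\sigma).\qquad\square$$

**Example 3 (two balls with a thin intersection).** Fix a unit vector $e\in\mathbb R^{n-1}$ and put $b=\langle e,u\rangle$. Consider (17) with $V=\pm e$, and denote the trusted balls by $S_\pm$.

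Every answer has the form $\frac12(\chi_1,\chi_2e)$ with independent signs $\chi_1,\chi_2$. Its norm is less than $1$, so condition 2 holds for every $p$. For the base problem, choose the means so that the answer is an unbiased subgradient everywhere. For $f_{\pm e}$, choose them so that the mean answer is $(-\mu,\mp\mu we)$ where the middle term of (17) is positive, and $0$ elsewhere.

On $S_+\cap S_-$ we have $|b|\le\gamma$ and $|t|\le\sqrt{3\gamma}$, so the middle term is positive. There, each alternative differs from the base oracle only in the mean of $\chi_2$, which is $\mp2\mu w$ instead of $0$. The divergence of one answer is
$$-\tfrac12\ln(1-4\mu^2w^2)\le4\mu^2w^2.$$

Stop the transcript at the first query outside $S_+\cap S_-$, before it is answered. Let $\mathcal A_\pm$ be the event that one of the following occurs:

- this query lies outside $S_\pm$;
- there is no such query, and the output has $t\ge0.9$ and $\pm b\le0$.

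In the second case the error on $f_{\pm e}$ exceeds $\varepsilon$. A confined method therefore has $P_\pm(\mathcal A_\pm)\le\sigma$. On the other hand, $P_0(\mathcal A_+\cup\mathcal A_-)\ge0.9$, so one of the two events has base probability at least $0.45$. By (14),
$$4\mu^2w^2N\ge0.45\ln(1/\sigma)-\ln2\ge0.1\ln(1/\sigma).$$
This proves (b) and completes the proof of Theorem 3. $\square$

The examples do not depend on having several solutions. Replace $f$ by $(1-\beta)f+\beta\|x-x_*\|$, and let the oracle return a subgradient of the added norm with probability $\beta$. Then $x_*$ is the only solution, and the transcript law changes by at most $N\beta$ in total variation. Taking $\beta$ small preserves the lower bounds, up to arbitrarily small changes in $\varepsilon$ and $\sigma$.

An instance admissible for some $\gamma>0$ is also admissible for $\gamma=0$. Theorem 3(a) therefore rules out any dimension-free bound when the radius is exactly $R$.

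For $p=2$, Theorems 1 and 3(a) match up to a constant. For $p>2$, Theorems 2 and 3(a) differ by one factor $\ln(1/\gamma)$ and by the term $\ln\ln(1/\gamma)$ added to $\ln(1/\sigma)$. We have not closed this gap.
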